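\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\by}{\bm{y}}
\newcommand{\Rk}{\mathsf{R}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}[2]{D\left(#1\,\middle\|\,#2\right)}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Lautum Information and the Generalization Error of the Gibbs Algorithm on Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every distribution of the datasets, the generalization error of the Gibbs algorithm is known to be at most $\sqrt{2\sigma_Q^2L}$, where $L$ is the lautum information between models and datasets. The constant $\sigma_Q$ does not decrease with the number $n$ of data points. Here, the missing dependence on $n$ is obtained without assuming independent data. The lautum information is shown to dominate a conditional mutual information, defined by exchanging random groups of data points between the dataset and an independent copy of it. As a consequence, $\sigma_Q^2$ can be replaced by a second moment that is $O(1/n)$ for bounded losses on weakly interacting Markov random fields and on ergodic finite Markov chains. For losses in $[0,1]$ and Markov chains with Doeblin constant $\delta$, the generalization error is at most $50\sqrt{L/(n\delta)}+6L/(n\delta^2)$, whatever the regularization factor and the reference measure. When $n\delta^2\geqslant1$, the first term is optimal up to a constant, and the second up to a factor of order $\log(e/\delta)$. Finally, fast mixing alone is shown to be insufficient: for stationary one-dependent chains, no bound in terms of $L$ vanishes with $n$.
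\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Gibbs algorithm samples a model from the solution to the problem of empirical risk minimization with relative entropy regularization (ERM-RER). Its generalization error $\G$ has an exact description. Aminian, Bu, Toni, Rodrigues, and Wornell \cite{Aminian21,Aminian24} proved that $\G=\lambda(I+L)$, where $\lambda$ is the regularization factor, and $I$ and $L$ are the mutual and the lautum information \cite{Palomar08} between models and datasets. Perlaza, Bisson, Esnaola, Jean-Marie, and Rini \cite{Perlaza24} extended this identity to $\sigma$-finite reference measures $Q$. Their study of sensitivity and sub-Gaussianity culminates in a bound that involves the lautum information alone \cite[Theorem~18]{Perlaza24}:
\begin{equation}\label{EqOld}
\G\leqslant\sqrt{2\sigma_Q^2L}.
\end{equation}
Here, $\sigma_Q^2$ is the supremum of the variance of the empirical risk over all datasets and all the corresponding exponential tilts of $Q$.

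The bound in \eqref{EqOld} does not require independent data points. On the other hand, it lacks the factor $1/\sqrt n$ that appears in the mutual information bound of Xu and Raginsky \cite{Xu17}. Indeed, the supremum that defines $\sigma_Q$ includes the datasets formed by $n$ copies of one point, so $\sigma_Q$ is never smaller than its value for $n=1$. The usual way of gaining such a factor is the chain rule, which the lautum information does not obey \cite{Palomar08,Aminian24}.

Related work leaves this issue open for dependent data. The lautum information bounds the probabilities of error events in \cite{Issa19}, and it enters exact expressions for the generalization error of general algorithms in \cite{PerlazaZou}. The individual-sample bounds in \cite[Corollary~3]{Aminian22} and \cite{Clerico22} use the lautum information between the model and each data point, but the sum of these terms is not controlled by $L$ in general. Zhu and Bu \cite{Zhu24} showed that $I$ and $L$ are asymptotically equivalent for independent and identically distributed data, a bounded loss, and a fixed $\lambda$. For Markov data, concentration inequalities \cite{Paulin15} lead to PAC-Bayesian and mutual information bounds, in which $n$ is divided by a mixing time or a similar quantity; see \cite{Karagulyan25,Kavian26}. These do not yield bounds in terms of $L$, because $I$ can be arbitrarily large while $L$ stays bounded (Appendix~\ref{AppLower}).

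In this paper, \eqref{EqOld} is improved in its own setting, namely, a $\sigma$-finite reference measure, an arbitrary regularization factor, and dependent data. The constant $\sigma_Q^2$ is replaced by a second moment that reflects how finely two independent datasets can be recombined without changing their joint distribution. No sub-Gaussianity is needed. For losses in $[0,1]$ and Markov chains with Doeblin constant $\delta$, this approach gives
\begin{equation}\label{EqIntro}
\G\leqslant50\sqrt{\frac{L}{n\delta}}+\frac{6L}{n\delta^2}.
\end{equation}
Both terms are shown to be necessary, the second one up to a factor of order $\log(e/\delta)$. The first is governed by the regeneration time $1/\delta$ of the chain. The second is governed by the time $1/\delta^2$ that two independent chains need to regenerate simultaneously, and it has no counterpart in mutual information bounds.

Two existing ideas are used. The first is the conditional mutual information of Steinke and Zakynthinou \cite{Steinke20}, which is defined for independent data and is known to be at most $I$ \cite{Haghifam20}. A sequential version appears in \cite{Futami26}; there, each test point is drawn given the training history, whereas here the whole test dataset is independent. The second is the exchange of clusters between two copies of a random field, as in disagreement percolation \cite{Berg93} and cluster swapping \cite{Sheffield05}. The new element is an exact decomposition of the lautum information of the Gibbs algorithm, which links these two ideas to $L$.

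Section~\ref{SecGibbs} fixes the setting, and Section~\ref{SecSwap} proves the decomposition. Section~\ref{SecGen} derives the general bound and applies it to Markov random fields. Section~\ref{SecRegen} contains \eqref{EqIntro} and the corresponding lower bound. Section~\ref{SecMixing} shows that mixing conditions cannot replace the assumptions made here. Section~\ref{SecConclusions} states what remains open.

\section{The Gibbs Algorithm}\label{SecGibbs}

Let $\mathcal M\subseteq\mathbb R^d$ be a Borel set of models, let $\mathcal Z$ be a standard Borel space of labeled patterns, and let $\ell:\mathcal M\times\mathcal Z\to[0,+\infty]$ be a measurable loss.\footnote{In \cite{Perlaza24}, the loss compares a prediction $f(\theta,x)$ with a label. This is a special case. Conversely, the finite examples below can be written in that form by taking as labels the disjoint union of the data points and the models, with $f(\theta,x)=\theta$ and zero loss between equal labels.} The empirical risk of a model $\theta$ on a dataset $\bz=(z_1,\ldots,z_n)$ is $\Rk_{\bz}(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i)$. Given a $\sigma$-finite measure $Q$ on $\mathcal M$ and a real $\lambda>0$, the Gibbs algorithm samples from the ERM-RER solution \cite[Theorem~3]{Perlaza24}, that is,
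\begin{equation}\label{EqGibbs}
\frac{\dd P_{\Theta|\bZ=\bz}}{\dd Q}(\theta)=\exp\left(-\frac{\Rk_{\bz}(\theta)}{\lambda}-K(\bz)\right),
\qquad
K(\bz)=\log\int\exp\left(-\frac{\Rk_{\bz}(\theta)}{\lambda}\right)\dd Q(\theta).
\end{equation}

\subsection{Notation and Assumptions}

Logarithms are natural, $[n]=\{1,\ldots,n\}$, and $\bz_B$ is the restriction of $\bz$ to $B\subseteq[n]$. The dataset $\bZ$ has an arbitrary distribution $P_{\bZ}$ on $\mathcal Z^n$. The model $\Theta$ is drawn from \eqref{EqGibbs} and has marginal distribution $P_\Theta$. The test dataset $\bZ'\sim P_{\bZ}$ is independent of $(\Theta,\bZ)$. The mutual and the lautum information are
\begin{equation}
I=\KL{P_{\Theta,\bZ}}{P_\Theta\otimes P_{\bZ}}
\quad\text{and}\quad
L=\KL{P_\Theta\otimes P_{\bZ}}{P_{\Theta,\bZ}}.
\end{equation}
Throughout, $K(\bZ)$ is assumed to be finite almost surely, so that the algorithm is defined. The population risk $\E[\Rk_{\bZ'}(\Theta)]$ and $L$ are also assumed to be finite, which is automatic for bounded losses.

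\begin{lemma}\label{LemDensity}
Let $a=\log\frac{\dd P_\Theta}{\dd Q}$. The density $r$ of $P_{\Theta,\bZ}$ with respect to $P_\Theta\otimes P_{\bZ}$ satisfies
\begin{equation}\label{EqDensity}
\log r(\theta,\bz)=-\frac{\Rk_{\bz}(\theta)}{\lambda}-K(\bz)-a(\theta).
\end{equation}
Moreover, $K(\bZ)$, $a(\Theta)$, and $\Rk_{\bZ}(\Theta)$ are integrable, and $I$ is finite.
\end{lemma}
\begin{IEEEproof}
The function $a$ is finite $P_\Theta$-almost surely, so \eqref{EqDensity} follows from \eqref{EqGibbs}. Under the product measure, $\log r$ is integrable, because $(\log r)_+\leqslant r$ and $L<\infty$. Hence, $K(\bz)+a(\theta)$ is integrable under the product measure, and by Fubini's theorem so is each summand. Under $P_{\Theta,\bZ}$, the negative part of $\log r$ is integrable, because $r\log r\geqslant-1/e$. Since $0\leqslant\Rk_{\bz}/\lambda\leqslant(\log r)_-+|K|+|a|$, the training risk is integrable. By \eqref{EqDensity}, so is $\log r(\Theta,\bZ)$.
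\end{IEEEproof}

\subsection{Generalization Error}

Models are often trained with one loss and evaluated with another. For a measurable function $g$ on $\mathcal M\times\mathcal Z$ such that all the terms below are integrable, let
\begin{equation}
\G(g)=\frac1n\sum_{i=1}^n\E\left[g(\Theta,Z_i')-g(\Theta,Z_i)\right].
\end{equation}
The generalization error is $\G=\G(\ell)$. Integrating \eqref{EqDensity} against $P_{\Theta,\bZ}$ and against $P_\Theta\otimes P_{\bZ}$ recovers the known identity \cite{Aminian21}, \cite[Theorem~17]{Perlaza24}
\begin{equation}\label{EqKnown}
\G=\lambda(I+L).
\end{equation}

\section{Swap Partitions}\label{SecSwap}

\subsection{Definition}

To \emph{swap} a pair of datasets $(\bz,\bz')$ on a set $B\subseteq[n]$ is to exchange $\bz_B$ and $\bz'_B$. For dependent data, swapping on a fixed set usually changes the distribution of $(\bZ,\bZ')$. The distribution can nonetheless be preserved if the set is chosen after observing both datasets.

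\begin{definition}[Swap Partition]\label{DefSwap}
A random partition $\Pi$ of $[n]$, jointly distributed with $(\bZ,\bZ')$, is a swap partition for $P_{\bZ}$ if the following holds. For every partition $\mathcal P$ and every cell $B\in\mathcal P$, the measure $\Pr\{(\bZ,\bZ')\in\cdot\,,\ \Pi=\mathcal P\}$ is invariant under swapping on $B$. The mean cell size of $\Pi$ is
\begin{equation}
\chi=\frac1n\,\E\sum_{B\in\Pi}|B|^2.
\end{equation}
\end{definition}

This notion concerns only $P_{\bZ}$. The model $\Theta$ is always taken to be conditionally independent of $(\bZ',\Pi)$ given $\bZ$. Every $P_{\bZ}$ admits the partition with a single cell, for which $\chi=n$. Product measures admit the partition into singletons, for which $\chi=1$.

\subsection{A Decomposition of the Lautum Information}

Select each cell of a swap partition $\Pi$ by an independent fair coin, and let $A$ be the union of the selected cells. Let $(\bY,\bY')$ be the result of swapping $(\bZ,\bZ')$ on $A$, and define the conditional mutual information
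\begin{equation}
C_\Pi=I(\Theta;A\,|\,\bY,\bY',\Pi).
\end{equation}
For the partition into singletons, this is the quantity introduced in \cite{Steinke20}.

Denote by $\mu$ the distribution of $(\bZ,\bZ',\Pi)$. Let $P^\circ$ be the probability measure with density $r(\theta,\by)r(\theta,\by')$ with respect to $P_\Theta\otimes\mu$. Under $P^\circ$, the two datasets are conditionally independent given the model, and each has the conditional distribution of the training dataset.

\begin{theorem}\label{ThDecomposition}
For every $P_{\bZ}$ and every swap partition $\Pi$, the Gibbs algorithm satisfies
\begin{equation}\label{EqDecomposition}
L=C_\Pi+\KL{P_{\Theta,\bY,\bY',\Pi}}{P^\circ}.
\end{equation}
In particular, $C_\Pi\leqslant L$.
\end{theorem}
\begin{IEEEproof}
Write $T=(\bY,\bY',\Pi)$. Let $\by^A$ agree with $\by'$ on $A$ and with $\by$ elsewhere, so that $\bZ=\bY^A$. The tuple $(\Theta,\bZ,\bZ',\Pi)$ has density $r(\theta,\bz)$ with respect to $P_\Theta\otimes\mu$. On the event $\Pi=\mathcal P$, swapping on a union of cells is an involution that preserves $\mu$. Therefore, $(\Theta,T,A)$ has density
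\begin{equation}\label{EqJoint}
2^{-|\mathcal P|}\,r(\theta,\by^A)
\end{equation}
with respect to $P_\Theta\otimes\mu$ and the counting measure on unions of cells.

Integrating \eqref{EqJoint} over $\theta$ shows that $T\sim\mu$ and that $A$ is uniform given $T$. Summing it over $A$ gives the density $\bar r$ of $(\Theta,T)$. By data processing, $\E[\log\bar r(\Theta,T)]=I(\Theta;T)$ lies in $[0,I]$. Hence,
\begin{equation}\label{EqC}
C_\Pi=\E\left[\log\frac{r(\Theta,\bZ)}{\bar r(\Theta,T)}\right]=I-\E[\log\bar r(\Theta,T)].
\end{equation}

A swap only redistributes the $2n$ data points, so $\Rk_{\bY}+\Rk_{\bY'}=\Rk_{\bZ}+\Rk_{\bZ'}$. The log-partition function has no such pointwise property. Nonetheless, all four datasets have distribution $P_{\bZ}$, so the expectation of $K$ is the same for each of them. Lemma~\ref{LemDensity} then yields
\begin{equation}\label{EqConservation}
\E[\log r(\Theta,\bY)+\log r(\Theta,\bY')]=\E[\log r(\Theta,\bZ)+\log r(\Theta,\bZ')]=I-L.
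\end{equation}
The relative entropy in \eqref{EqDecomposition} equals $\E[\log\bar r(\Theta,T)]$ minus the left-hand side of \eqref{EqConservation}. By \eqref{EqC}, this is $(I-C_\Pi)-(I-L)=L-C_\Pi$.
\end{IEEEproof}

Theorem~\ref{ThDecomposition} is used through the change-of-measure argument of \cite{Steinke20}, applied cell by cell.

\begin{lemma}\label{LemChange}
For each $B\subseteq[n]$, let $\varphi_B(\theta,\bz_B,\bz'_B)$ be a measurable real function that changes sign when $\bz_B$ and $\bz_B'$ are exchanged. Let $\Phi_B=\varphi_B(\Theta,\bZ_B,\bZ'_B)$, and assume that $\E\sum_{B\in\Pi}\Phi_B^2<\infty$. Then,
\begin{equation}\label{EqChange}
\E\sum_{B\in\Pi}\left(\Phi_B-\frac12\Phi_B^2\right)\leqslant L.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $(\Theta,\bY,\bY',\Pi)$. Then $\Phi_B=\pm\varphi_B(\Theta,\bY_B,\bY'_B)$, with the negative sign exactly when $B\subseteq A$. If $A$ were uniform, the exponential of the sum in \eqref{EqChange} would have expectation $\prod_B\cosh(\Phi_B)e^{-\Phi_B^2/2}\leqslant1$. Apply the inequality $\E_P[f]\leqslant\KL{P}{P'}+\log\E_{P'}[e^f]$ \cite[Corollary~4.15]{Boucheron13}, with $P$ the conditional distribution of $A$ and $P'$ the uniform distribution. Averaging over the conditioning bounds the left-hand side of \eqref{EqChange} by $C_\Pi$, which is at most $L$.
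\end{IEEEproof}

\section{Generalization on Dependent Data}\label{SecGen}

\subsection{The General Bound}

The next result has the form of \eqref{EqOld}, with a constant that can decrease with $n$.

\begin{theorem}\label{ThGeneral}
Let $\Pi$ be a swap partition for an arbitrary $P_{\bZ}$, and let
\begin{equation}
\Delta_B=\sum_{i\in B}\big(g(\Theta,Z_i')-g(\Theta,Z_i)\big),
\qquad
\sigma_\Pi^2=\frac1{n^2}\,\E\sum_{B\in\Pi}\Delta_B^2.
\end{equation}
If $\sigma_\Pi$ is finite, the Gibbs algorithm satisfies
\begin{equation}\label{EqGeneral}
|\G(g)|\leqslant\sqrt{2\sigma_\Pi^2L}.
\end{equation}
In particular, if $g$ takes values in $[0,1]$, then
\begin{equation}\label{EqChi}
|\G(g)|\leqslant\sqrt{\frac{2\chi L}{n}}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{LemChange} with $\Phi_B=t\Delta_B/n$ gives $t\,\G(g)-t^2\sigma_\Pi^2/2\leqslant L$ for all real $t$. Optimizing over $t$ proves \eqref{EqGeneral}. If $g$ takes values in $[0,1]$, then $|\Delta_B|\leqslant|B|$, and thus $\sigma_\Pi^2\leqslant\chi/n$.
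\end{IEEEproof}

For losses in $[0,1]$, the bound in \eqref{EqOld} gives $\sqrt{L/2}$, whereas \eqref{EqChi} is $2\sqrt{\chi/n}$ times that value. For unbounded losses, \eqref{EqGeneral} needs only second moments, at the regularization factor actually used. For instance, let $\ell(\theta,y)=(\theta-y)^2$ and let $Q$ be the Lebesgue measure on $\mathbb R$. The variance of the empirical risk under the Gibbs measure with factor $\lambda'$ is $\lambda'^2/2$, so $\sigma_Q=\infty$. In contrast, $\sigma_\Pi$ is finite whenever the labels have finite fourth moments. No ordering of $\sigma_\Pi$ and $\sigma_Q$ is claimed in general; the two bounds hold simultaneously.

Theorem~\ref{ThGeneral} fails for general algorithms, even on independent data. Consider the algorithm that returns the training dataset with probability $1/2$, and an independent dataset otherwise. Its lautum information is at most $\log2$. If the data are uniform on a large alphabet, and the loss indicates that a point is absent from the output, then its generalization error is close to $1/2$ for every $n$.

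\subsection{Markov Random Fields}

Assume that $P_{\bZ}$ has a density $\prod_{i<j}f_{ij}(z_i,z_j)$, with $f_{ij}\geqslant0$, with respect to a product of $\sigma$-finite measures. For a pair of datasets, let
\begin{equation}
p_{ij}=f_{ij}(z_i,z_j)f_{ij}(z_i',z_j')
\quad\text{and}\quad
p^*_{ij}=f_{ij}(z_i,z_j')f_{ij}(z_i',z_j).
\end{equation}
Given $(\bZ,\bZ')$, form a graph on $[n]$ by including each edge $\{i,j\}$ independently with probability $(1-p^*_{ij}/p_{ij})_+$. This is a form of the cluster construction in \cite{Sheffield05}. Let $\kappa_{ij}=\kappa_{ji}$ be the supremum of that probability over the pairs of datasets with $p_{ij}>0$.

\begin{corollary}\label{CorFields}
The connected components of this graph form a swap partition. Moreover, the following holds for every $g$ with values in $[0,1]$.
\begin{itemize}
\item[$(a)$] If $\alpha=\max_i\sum_{j\neq i}\kappa_{ij}<1$, then $|\G(g)|\leqslant\sqrt{2L/((1-\alpha)n)}$.
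\item[$(b)$] Let $\bZ$ be a homogeneous finite Markov chain. If two independent copies, started from any two states, meet at one of the next $\tau$ steps with probability at least $1/2$, then $|\G(g)|\leqslant\sqrt{10\tau L/n}$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
The joint density of the two datasets and the edge set $\mathcal E$ is
\begin{equation}\label{EqCluster}
\prod_{\{i,j\}\in\mathcal E}(p_{ij}-p^*_{ij})_+\prod_{\{i,j\}\notin\mathcal E}\min\{p_{ij},p^*_{ij}\}.
\end{equation}
Swap the datasets on a component $B$. If $B$ contains both or neither of $i$ and $j$, then $p_{ij}$ and $p^*_{ij}$ are unchanged. Otherwise, they are exchanged, and $\{i,j\}\notin\mathcal E$. Thus, \eqref{EqCluster} is invariant, which verifies Definition~\ref{DefSwap}.

The quantity $\chi$ is the average over $i$ of the expected size of the cell that contains $i$. In case $(a)$, the expected number of self-avoiding paths of length $k$ from $i$ is at most $\alpha^k$, so $\chi\leqslant1/(1-\alpha)$. In case $(b)$, only the edges $\{t,t+1\}$ can occur, and such an edge is absent whenever $Z_t=Z'_t$. Two indices at distance $k\geqslant1$ therefore share a cell with probability at most $2^{-\lfloor(k-1)/\tau\rfloor}$, so $\chi\leqslant1+4\tau\leqslant5\tau$. Both claims follow from \eqref{EqChi}.
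\end{IEEEproof}

For an Ising model with couplings $J_{ij}$ and arbitrary external fields, $\kappa_{ij}\leqslant4|J_{ij}|$. Part $(b)$ applies to every irreducible aperiodic finite chain, with $\tau$ independent of $n$.

\section{Regenerative Data}\label{SecRegen}

This section determines how the bound depends on the strength of the dependence between data points.

\begin{definition}[Regenerative Data]\label{DefRegen}
Let $\delta\in(0,1]$, and let $U_1,\ldots,U_{n-1}$ be independent Bernoulli variables with mean $\delta$. Cut $[n]$ after every $t$ with $U_t=1$, and call the resulting intervals \emph{runs}. The measure $P_{\bZ}$ is $\delta$-regenerative if $\bZ$ can be constructed jointly with $U$ in such a way that, given $U$, the restrictions of $\bZ$ to the runs are independent, and the distribution of each restriction depends only on the corresponding interval.
\end{definition}

The main example is a Markov chain, not necessarily homogeneous or stationary, whose kernels satisfy the Doeblin condition
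\begin{equation}\label{EqDoeblin}
P_{Z_{t+1}|Z_t=z}\geqslant\delta\,\nu_t\quad\text{for all $z$ and $t$},
\end{equation}
for some probability measures $\nu_t$. Following the splitting technique of \cite{Athreya78,Nummelin78}, the point $Z_{t+1}$ is drawn from $\nu_t$ when $U_t=1$, and from the residual kernel otherwise. Hidden Markov models driven by such a chain are also $\delta$-regenerative.

\subsection{Upper Bound}

\begin{theorem}\label{ThUpper}
Let $P_{\bZ}$ be $\delta$-regenerative, and let $g$ take values in $[0,1]$. For every reference measure and every regularization factor, the Gibbs algorithm satisfies
\begin{equation}\label{EqUpper}
|\G(g)|\leqslant\min\left\{2\sqrt{\frac{L}{n\delta^2}},\ \ 50\sqrt{\frac{L}{n\delta}}+\frac{6L}{n\delta^2}\right\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppUpper}.
\end{IEEEproof}

The swap partition behind Theorem~\ref{ThUpper} cuts $[n]$ at the times when both datasets regenerate. Its cells have length of order $\delta^{-2}$, which gives the first bound. The second bound also exploits the cancellations inside each cell. These are easily established for the test dataset, and Lemma~\ref{LemChange} transfers them to the training dataset.

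\subsection{Lower Bound}

Under \eqref{EqDoeblin}, the inequalities in \cite{Paulin15} and the argument in \cite{Xu17} bound the generalization error by a multiple of $\sqrt{I/(n\delta)}$. This might suggest that the term $L/(n\delta^2)$ in \eqref{EqUpper} can be removed. The next theorem shows that it cannot.

\begin{theorem}\label{ThLower}
There is an absolute constant $c>0$ with the following property. For all $\delta\in(0,1]$, $n\geqslant\delta^{-2}$, and $l>0$, there exist a finite Markov chain satisfying \eqref{EqDoeblin}, a finite set of models, a loss with values in $[0,1]$, and a Gibbs algorithm such that $L\leqslant l$ and
\begin{equation}\label{EqLower}
\G\geqslant c\,\min\left\{1,\ \sqrt{\frac{l}{n\delta}}+\frac{l}{n\delta^2\log(e/\delta)}\right\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppLower}.
\end{IEEEproof}

Hence, for $L\leqslant l$ to guarantee that $\G\leqslant\epsilon$, it suffices that $n$ be of order
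\begin{equation}
\frac{l}{\delta\epsilon^2}+\frac{l}{\delta^2\epsilon}.
\end{equation}
For $\epsilon<c$ and in the range $n\geqslant\delta^{-2}$, this is also necessary, up to the factor $\log(e/\delta)$ in the second term. When $l\leqslant n\delta^3$, the bounds in \eqref{EqUpper} and \eqref{EqLower} match up to an absolute constant.

\section{Insufficiency of Mixing Conditions}\label{SecMixing}

A process is \emph{one-dependent} if $(Z_i)_{i<t}$ and $(Z_i)_{i>t}$ are independent for every $t$. All the mixing coefficients of such a process vanish from lag two onwards. Nonetheless, this property does not make the generalization error small relative to the lautum information.

\begin{theorem}\label{ThMixing}
For every $n$ and every $l>0$, there is a sequence of Gibbs algorithms, each with a loss in $\{0,1\}$ and data from a stationary one-dependent finite Markov chain, along which
\begin{equation}
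L\to l\quad\text{and}\quad\G\to1-e^{-l}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppMixing}.
\end{IEEEproof}

For $l=1$, the limit is about $0.632$ for every $n$, while the bound $\sqrt{L/2}$ from \eqref{EqOld} is about $0.707$. Thus, \eqref{EqOld} cannot be improved by a factor that vanishes with $n$ under an assumption on the rate of mixing alone. By \eqref{EqChi}, every swap partition of these chains has a mean cell size of order $n$.

\section{Conclusions and Open Questions}\label{SecConclusions}

The lautum information of the Gibbs algorithm dominates the conditional mutual information of every swap partition. This supplies the factor $1/\sqrt n$ that is absent from \eqref{EqOld}, for Markov chains, hidden Markov models, and weakly interacting random fields, uniformly in the regularization factor and the reference measure. The relevant property of the data is that two independent datasets can be recombined in small pieces. Theorems~\ref{ThLower} and~\ref{ThMixing} show that the mixing time does not capture this property.

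Two questions are not settled. First, the second terms in \eqref{EqUpper} and \eqref{EqLower} differ by a factor $\log(e/\delta)$. The relative entropy in \eqref{EqDecomposition}, which is discarded in Lemma~\ref{LemChange}, might account for it. Second, the chains in Theorem~\ref{ThLower} are not homogeneous, since their patterns record the time index. Whether the term of order $\delta^{-2}$ is needed for homogeneous chains remains open.

\appendices

\section{Proof of Theorem~\ref{ThUpper}}\label{AppUpper}

Let $(\bZ,U)$ and $(\bZ',U')$ be independent copies of the construction in Definition~\ref{DefRegen}, and draw $\Theta$ from $\bZ$ alone. Let $\Pi$ be obtained by cutting $[n]$ after every $t$ with $U_tU_t'=1$. Each cell is a union of runs of $U$, and also a union of runs of $U'$. Given $\Pi$, the pairs $(U_t,U'_t)$ inside the cells are independent and have symmetric distributions. Hence, given $\Pi$, the pairs $(\bZ_B,\bZ'_B)$, with $B\in\Pi$, are independent and have symmetric distributions. Thus, $\Pi$ is a swap partition.

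Two indices $i$ and $j$ share a cell with probability $(1-\delta^2)^{|i-j|}$. Therefore, $\chi\leqslant2/\delta^2$, and \eqref{EqChi} gives the first bound in \eqref{EqUpper}.

For the second bound, let $\bar g_i(\theta)=\E[g(\theta,Z_i)]$, and define
\begin{equation}
X_B=\sum_{i\in B}\big(\bar g_i(\Theta)-g(\Theta,Z_i)\big),
\qquad
X'_B=\sum_{i\in B}\big(\bar g_i(\Theta)-g(\Theta,Z'_i)\big).
\end{equation}
Both have absolute value at most $|B|$, and $\Delta_B=X_B-X_B'$. For a family $V=(V_B)$, write $\|V\|^2=\E\sum_{B\in\Pi}V_B^2$. Theorem~\ref{ThGeneral} and Minkowski's inequality give
\begin{equation}\label{EqStart}
n|\G(g)|\leqslant\sqrt{2L}\,\big(\|X\|+\|X'\|\big).
\end{equation}

\subsection{The Test Dataset}

In this subsection, $(\Theta,\bZ,U)$ is fixed, and expectations are taken over $(\bZ',U')$. Let $S_t=X'_{[t]}$. Let $M_t$ be the conditional expectation of $S_n$ given the variables $Z'_i$ and $U'_i$ with $i\leqslant t$. Then $M$ is a martingale, with $M_0=0$ and $M_n=S_n$.

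Given $U'_t=1$, the data after time $t$ are independent of these variables. Hence, on that event,
\begin{equation}
M_t=S_t+h_t,\qquad h_t=\E[S_n-S_t\,|\,U'_t=1].
\end{equation}
Set $h_0=h_n=0$. For $i>t$, the variable $\E[g(\Theta,Z'_i)|U']$ lies in $[0,1]$ and depends only on the run that contains $i$. Setting $U'_t$ to one changes that run only if $U'_t=\cdots=U'_{i-1}=0$, an event of probability $(1-\delta)^{i-t}$. Summing over $i>t$ gives $|h_t|\leqslant1/\delta$.

Fix a set $\mathcal T\subseteq[n-1]$, and let $\Pi_{\mathcal T}$ be obtained by cutting $[n]$ after every $t\in\mathcal T$ with $U'_t=1$. A cell $B=\{s+1,\ldots,t\}$ of $\Pi_{\mathcal T}$ satisfies
\begin{equation}
X'_B=(M_t-M_s)-(h_t-h_s).
\end{equation}
The successive endpoints of the cells are stopping times, so the expected sum of $(M_t-M_s)^2$ over the cells equals $\E[S_n^2]$. The expected number of cuts is at most $n\delta$, so the expected sum of $(h_t-h_s)^2$ is at most $4n/\delta$. By Minkowski's inequality,
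\begin{equation}\label{EqTwoSided}
\left|\Big(\E\sum_{B\in\Pi_{\mathcal T}}(X'_B)^2\Big)^{1/2}-\big(\E[S_n^2]\big)^{1/2}\right|\leqslant2\sqrt{\frac n\delta}.
\end{equation}
For $\mathcal T=[n-1]$, the first expectation in \eqref{EqTwoSided} is at most $\sum_{i,j}(1-\delta)^{|i-j|}\leqslant2n/\delta$. For $\mathcal T=\{t:U_t=1\}$, the partition $\Pi_{\mathcal T}$ is $\Pi$. Applying \eqref{EqTwoSided} to these two sets, and then averaging over $(\Theta,\bZ,U)$, yields
\begin{equation}\label{EqGhost}
\|X'\|^2\leqslant(4+\sqrt2)^2\,\frac n\delta\leqslant\frac{30n}{\delta}.
\end{equation}

\subsection{Transfer to the Training Dataset}

Let $b=\delta^{-2}$, $V_B=\min\{X_B^2/b^2,1\}$, and $V'_B=\min\{(X'_B)^2/b^2,1\}$. The variables $\Phi_B=V_B-V'_B$ satisfy the assumptions of Lemma~\ref{LemChange}, and $\Phi_B^2\leqslant V_B+V'_B$. Hence, $\E\sum_{B\in\Pi}(V_B-3V'_B)\leqslant2L$. Together with \eqref{EqGhost}, this gives
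\begin{equation}\label{EqTruncated}
\big\|\min\{|X|,b\}\big\|^2\leqslant\frac{90n}{\delta}+2b^2L.
\end{equation}

\subsection{Removal of the Truncation}

Let $\rho=1-\delta$, with the convention $0^0=1$, and let $m_B$ be the number of runs of $U$ in the cell $B$. The first step is to prove that long cells can be discounted:
\begin{equation}\label{EqDiscount}
\|X\|^2\leqslant8\,\E\sum_{B\in\Pi}\rho^{m_B-1}X_B^2.
\end{equation}

Fix $(\Theta,\bZ,U)$. Let $y_1,\ldots,y_N$ be the values of $X$ on the successive runs of $U$, and let $y_j=0$ for all other integers $j$. For a finite interval $J$ of integers, write $y_J=\sum_{j\in J}y_j$. Given $s\in[0,1)$, cut between consecutive integers independently with probability $1-s$, and let $F(s)$ be the expected sum of $y_J^2$ over the resulting pieces $J$. Then,
\begin{equation}\label{EqF}
F(s)=(1-s)^2\sum_Js^{|J|-1}y_J^2=\sum_{j,j'}s^{|j-j'|}y_jy_{j'}
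=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_jy_je^{\mathrm ij\omega}\Big|^2\frac{1-s^2}{|1-se^{\mathrm i\omega}|^2}\,\dd\omega,
\end{equation}
where the first sum is over all nonempty finite intervals. Each cut of $U$ is retained in $\Pi$ independently with probability $\delta$. Thus, for $s=\rho$, the nonempty intersections of the pieces with $[N]$ are distributed as the cells of $\Pi$, viewed as sets of runs. In particular, $F(\rho)$ is the conditional expectation of $\sum_{B\in\Pi}X_B^2$.

Since $|1-\rho e^{\mathrm i\omega}|\geqslant1-\rho$, it holds that
\begin{equation}
|1-\rho^2e^{\mathrm i\omega}|\leqslant|1-\rho e^{\mathrm i\omega}|+\rho(1-\rho)\leqslant(1+\rho)|1-\rho e^{\mathrm i\omega}|.
\end{equation}
The ratio between the kernels in \eqref{EqF} at $s=\rho$ and at $s=\rho^2$ is therefore at most $(1+\rho)^2/(1+\rho^2)\leqslant2$. Using $1-\rho^2\leqslant2\delta$,
\begin{equation}\label{EqDoubling}
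F(\rho)\leqslant2F(\rho^2)\leqslant8\sum_J\big(\delta^2\rho^{|J|-1}\big)\,\rho^{|J|-1}y_J^2.
\end{equation}
The factor in parentheses is the probability that $J$ is a piece when $s=\rho$. The cell $B$ that corresponds to such a piece satisfies $X_B=y_J$ and $m_B\leqslant|J|$. Averaging \eqref{EqDoubling} over $(\Theta,\bZ,U)$ proves \eqref{EqDiscount}.

By the inequality between arithmetic and geometric means, $m\rho^{(m-1)/2}\leqslant\sum_{j=0}^{m-1}\rho^j\leqslant1/\delta$ for every integer $m\geqslant1$. It follows that
\begin{equation}\label{EqSplit}
\rho^{(m_B-1)/2}|X_B|\leqslant\min\{|X_B|,b\}+\left(|B|-\frac{m_B}{\delta}\right)_+.
\end{equation}
Indeed, this is immediate if $|X_B|\leqslant b$. Otherwise, it follows from $|X_B|\leqslant m_B/\delta+(|B|-m_B/\delta)_+$.

Let $U_n$ be an additional independent Bernoulli variable with mean $\delta$. Since $m_B\geqslant\sum_{t\in B}U_t$, the last term in \eqref{EqSplit} is at most $|W_B|$, where $W_B=\sum_{t\in B}(1-U_t/\delta)$. These are increments of a martingale between successive stopping times of the filtration generated by $(U,U')$. Hence, $\|W\|^2=n(1-\delta)/\delta\leqslant n/\delta$.

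Combining \eqref{EqTruncated}, \eqref{EqDiscount}, and \eqref{EqSplit} gives
\begin{equation}\label{EqTrain}
\|X\|\leqslant\sqrt8\left((\sqrt{90}+1)\sqrt{\frac n\delta}+\frac{\sqrt{2L}}{\delta^2}\right).
\end{equation}
Finally, substituting \eqref{EqGhost} and \eqref{EqTrain} into \eqref{EqStart} yields
\begin{equation}
|\G(g)|\leqslant\big(4\sqrt{90}+4+\sqrt{60}\big)\sqrt{\frac{L}{n\delta}}+\frac{4\sqrt2\,L}{n\delta^2},
\end{equation}
and the two constants are smaller than $50$ and $6$, respectively. \hfill\IEEEQED

\section{Proof of Theorem~\ref{ThLower}}\label{AppLower}

\subsection{Reduction to One Segment}

Suppose that the following are given: a finite Markov chain of length $m\leqslant n$ that satisfies \eqref{EqDoeblin}; a finite set of models with a finite measure $Q_1$; and a score
\begin{equation}
s(\theta,\bz)=\sum_{t=1}^ms_t(\theta,z_t),\qquad|s_t|\leqslant h.
\end{equation}
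Let $I_1$ and $L_1$ be the mutual and the lautum information of the algorithm that samples from the measure proportional to $e^{s(\theta,\bz)}\dd Q_1(\theta)$.

Concatenate $J=\lfloor n/m\rfloor$ independent copies of the chain, fill the remaining positions with deterministic points, and attach to every point its time index. The resulting chain satisfies \eqref{EqDoeblin}. Take as models the tuples $(\theta_1,\ldots,\theta_J)$, with $Q=Q_1^{\otimes J}$ and $\lambda=1/(2hn)$. Let the loss be $\frac12-\frac1{2h}s_t(\theta_j,z)$ at position $t$ of segment $j$, and $\frac12$ at the remaining positions. This loss takes values in $[0,1]$, and the Gibbs algorithm applies the one-segment algorithm independently to each segment. Since $n/(2m)\leqslant J\leqslant n/m$, it follows from \eqref{EqKnown} that
\begin{equation}\label{EqReduction}
L=JL_1\leqslant\frac{nL_1}{m}
\quad\text{and}\quad
\G=\frac{J(I_1+L_1)}{2hn}\geqslant\frac{I_1+L_1}{4hm}.
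\end{equation}
In the rest of this appendix, $\Theta$, $\bZ$, and $\bZ'$ refer to one segment.

\subsection{The First Term}

Let $m=\lfloor1/\delta\rfloor\geqslant1/(2\delta)$ and $u\in(0,1]$. Let $Z_1$ be a uniform sign, and let $Z_{t+1}$ equal $Z_t$ with probability $1-\delta$ and $0$ otherwise. Let $Q_1$ be uniform on $\{-1,1\}$, and let $s_t(\theta,z)=u\theta z/m$, so that $h=u/m$.

The variable $H=\frac um\sum_tZ_t$ is symmetric, so $P_\Theta=Q_1$. Moreover, $|H|\leqslant u$, with equality with probability $(1-\delta)^{m-1}\geqslant1/e$. Therefore,
\begin{equation}
L_1=\E[\log\cosh H]\leqslant\frac{u^2}2,
\qquad
I_1+L_1=\E[H\tanh H]\geqslant\frac{u\tanh u}{e}.
\end{equation}
By \eqref{EqReduction}, $L\leqslant n\delta u^2$ and $\G\geqslant\tanh(u)/(4e)\geqslant u/15$. The choice $u=\min\{1,\sqrt{l/(n\delta)}\}$ gives $L\leqslant l$ and
\begin{equation}\label{EqLowerA}
\G\geqslant\frac1{15}\min\left\{1,\sqrt{\frac l{n\delta}}\right\}.
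\end{equation}

\subsection{The Second Term}

The construction makes the algorithm memorize a whole segment with probability of order $p$, at a cost in lautum information of order $p\log(e/\delta)$. Let $m=\lfloor\delta^{-2}\rfloor\geqslant1/(2\delta^2)$ and $p\in(0,1]$. Let $k$ be an integer that tends to infinity while all other parameters are fixed.

\emph{The chain.} A trajectory is a pair $\bz=(u,\xi)\in\{0,1\}^{m-1}\times[k]^m$. Its data points are $z_1=(0,\xi_1)$ and
\begin{equation}
z_{t+1}=\begin{cases}(0,\xi_{t+1})&\text{if }u_t=1,\\(\xi_t,\xi_{t+1})&\text{if }u_t=0.\end{cases}
\end{equation}
Let $P$ be the distribution under which all the coordinates of $(u,\xi)$ are independent, each $u_t$ has mean $\delta$, and each $\xi_t$ is uniform. The data points then form a Markov chain that satisfies \eqref{EqDoeblin}. Write $N(\bz)=\sum_tu_t$.

\emph{The score.} The models are the trajectories $w=(v,\eta)$, together with one model $\theta_0$ whose score is zero. Let $Q_1(\theta_0)=1$ and $Q_1(w)=pP(w)$. With $x_t=\ind{\eta_t=\xi_t}$, define
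\begin{equation}\label{EqScore}
e^{s(w,\bz)}=k^{x_1+\cdots+x_m}\prod_{t=1}^{m-1}\psi_{v_tu_t}(x_t,x_{t+1}),
\end{equation}
where
\begin{equation}
\psi_{00}(x,x')=k^{-|x-x'|}(1-\delta)^{-xx'},\quad
\psi_{01}(x,x')=\psi_{10}(x,x')=k^{-x-x'},\quad
\psi_{11}(x,x')=\delta^{1-x-x'}.
\end{equation}
If $\delta=1$, then $m=1$ and the product is empty. The score is symmetric in its two arguments, and direct substitution gives
\begin{equation}\label{EqDiagonal}
P(\bz)e^{s(\bz,\bz)}=1.
\end{equation}

To verify that the score is a sum over data points, let $\gamma_0=-\log k$ and $\gamma_1=\log(1/\delta)$, and set
\begin{equation}\label{EqSite}
s_t=x_t\log k+\gamma_{v_t}x_t+\big[\log\psi_{v_{t-1}u_{t-1}}(x_{t-1},x_t)-\gamma_{v_{t-1}}x_{t-1}\big].
\end{equation}
The second term is omitted for $t=m$, and the bracket is omitted for $t=1$. These terms add up to $s$. The point $z_t$ reveals $\xi_t$ and $u_{t-1}$. If $u_{t-1}=0$, it also reveals $\xi_{t-1}$. If $u_{t-1}=1$, the bracket does not depend on $x_{t-1}$. Hence, $s_t$ is a function of $(w,z_t)$. Up to bounded errors, the first two terms in \eqref{EqSite} add up to a value in $[0,\log k]$, and the bracket lies in $[-2\log k,\log k]$. Thus, $h=3\log k$ is admissible for large $k$.

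\emph{The partition function.} The normalizing constant of the algorithm is $1+p\zeta(\bz)$, with $\zeta(\bz)=\sum_wP(w)e^{s(w,\bz)}$. For uniform $\eta$, a given vector $x\in\{0,1\}^m$ has probability at most $k^{-(x_1+\cdots+x_m)}$. Averaging \eqref{EqScore} over $\eta$ and $v$ therefore gives
\begin{equation}
\zeta(\bz)\leqslant\sum_{x\in\{0,1\}^m}\prod_{t=1}^{m-1}T_{u_t}(x_t,x_{t+1}),
\end{equation}
where the matrices $T_u=(1-\delta)\psi_{0u}+\delta\psi_{1u}$ satisfy
\begin{equation}
T_0=\begin{pmatrix}1&0\\0&1\end{pmatrix}+O(1/k),
\qquad
T_1=\begin{pmatrix}1-\delta+\delta^2&\delta\\\delta&1\end{pmatrix}+O(1/k).
\end{equation}
The row sums of $T_u$ are at most $1+\delta u+O(1/k)$. Hence, for large $k$,
\begin{equation}
\zeta(\bz)\leqslant\bar\zeta(\bz),\qquad\text{with}\quad\bar\zeta(\bz)=3(1+\delta)^{N(\bz)}.
\end{equation}
Under $P$, the variable $N$ is binomial, and $m\delta^2\leqslant1$. Consequently,
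\begin{equation}\label{EqMoments}
\E_P[\bar\zeta]=3(1+\delta^2)^{m-1}\leqslant3e,
\qquad
\E_P[\delta N\bar\zeta]=3(m-1)\delta^2(1+\delta)(1+\delta^2)^{m-2}\leqslant6e.
\end{equation}

\emph{The lautum information.} Let $q=\dd P_\Theta/\dd Q_1$. Then $q(\theta_0)\leqslant1$, and the symmetry of the score gives $q(w)\leqslant\sum_{\bz}P(\bz)e^{s(w,\bz)}\leqslant\bar\zeta(w)$. By definition,
\begin{equation}\label{EqLOne}
L_1=\int q\log q\,\dd Q_1+\E_P[\log(1+p\zeta)]-\E[s(\Theta,\bZ')].
\end{equation}
Since $\bar\zeta\geqslant1$, the first term is at most $p\,\E_P[\bar\zeta(\log3+\delta N)]$. The second is at most $p\,\E_P[\bar\zeta]$.

For the third term, fix $w$ and let $\bZ'=(u,\xi)\sim P$. Outside an event of probability at most $m/k$, all the $x_t$ vanish, and then $-s=\log(1/\delta)\sum_tu_tv_t$. Since $|s|\leqslant3m\log k$,
\begin{equation}
-\E[s(w,\bZ')]\leqslant\delta N(w)\log\frac1\delta+\frac{3m^2\log k}{k}.
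\end{equation}
Average this inequality using $P_\Theta(w)\leqslant pP(w)\bar\zeta(w)$. Together with \eqref{EqMoments} and \eqref{EqLOne}, this gives, for large $k$,
\begin{equation}\label{EqLBound}
L_1\leqslant p\left(3e(1+\log3)+6e\log\frac e\delta+o(1)\right)\leqslant34\,p\log\frac e\delta.
\end{equation}

\emph{The mutual information.} By \eqref{EqDiagonal}, Jensen's inequality, and \eqref{EqMoments},
\begin{equation}
\Pr\{\Theta=\bZ\}=\E_P\left[\frac{p}{1+p\zeta}\right]\geqslant\frac p{1+3e}.
\end{equation}
On the other hand, $\Pr\{\Theta=\bZ'\}\leqslant\max_{\bz}P(\bz)\leqslant k^{-m}$. Data processing through the indicator of this event yields
\begin{equation}\label{EqIBound}
I_1\geqslant\frac{p\,m\log k}{1+3e}-\log2.
\end{equation}

Since $12(1+3e)<110$, substituting \eqref{EqLBound} and \eqref{EqIBound} into \eqref{EqReduction} gives $L\leqslant68\,pn\delta^2\log(e/\delta)$ and $\G\geqslant p/110$, for large $k$. Choosing the largest $p\leqslant1$ for which the former bound is at most $l$ gives $L\leqslant l$ and
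\begin{equation}\label{EqLowerB}
\G\geqslant\frac1{110}\min\left\{1,\frac{l}{68\,n\delta^2\log(e/\delta)}\right\}.
\end{equation}
The better of the two constructions, \eqref{EqLowerA} or \eqref{EqLowerB}, satisfies \eqref{EqLower}. \hfill\IEEEQED

\section{Proof of Theorem~\ref{ThMixing}}\label{AppMixing}

Let $\xi_1,\ldots,\xi_{n+1}$ be independent and uniform on $[k]$, and let $Z_i=(\xi_i,\xi_{i+1})$. This is a stationary one-dependent Markov chain. All limits below are taken as $k\to\infty$, with $n$ and $l$ fixed.

The models are the words $w\in[k]^{n+1}$ with distinct letters, and $Q$ is uniform on them. The loss of $w$ on a point $z$ is $0$ if $z=(w_j,w_{j+1})$ for some $j$, and $1$ otherwise. Let $N(w,\bz)$ be the number of points of $\bz$ with zero loss. Let $\beta=e^l-1$, and for large $k$ choose $\lambda>0$ such that $e^{1/\lambda}=\beta k^{n+1}$. The Gibbs measure then has density
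\begin{equation}
\frac{(\beta k^{n+1})^{N(w,\bz)/n}}{\zeta(\bz)},
\qquad
\zeta(\bz)=\int(\beta k^{n+1})^{N(w,\bz)/n}\,\dd Q(w),
\end{equation}
with respect to $Q$, and $1\leqslant\zeta\leqslant\beta k^{n+1}$.

With probability $1-O(1/k)$, the letters of $\xi$ are distinct. On this event, the contributions to $\zeta$ are as follows, uniformly in $\xi$.
\begin{itemize}
\item The value $N=n$ occurs only for $w=\xi$, which contributes $\beta+o(1)$.
\item If $N=j$, with $0<j<n$, then $w$ contains at least $j+1$ letters of $\xi$, because $j$ edges of a path cover at least $j+1$ vertices. This event has $Q$-probability $O(k^{-j-1})$, and it contributes $O(k^{j/n-1})=o(1)$.
\item The value $N=0$ contributes $1-o(1)$.
\end{itemize}
Hence, $\E[\log\zeta(\bZ)]\to\log(1+\beta)=l$, and $\E[\Rk_{\bZ}(\Theta)]\to1/(1+\beta)=e^{-l}$.

The construction is invariant under permutations of $[k]$, which act transitively on the models. Thus, $P_\Theta=Q$. Each $Z'_i$ is uniform on $[k]^2$, so $\E[N(\Theta,\bZ')]=n^2/k^2$. It follows that $\E[\Rk_{\bZ'}(\Theta)]\to1$, and therefore $\G\to1-e^{-l}$. Finally,
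\begin{equation}
L=\E[\log\zeta(\bZ')]-\frac{n}{k^2}\log\big(\beta k^{n+1}\big)\to l,
\end{equation}
as claimed. \hfill\IEEEQED

\end{document}
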